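\documentclass[11pt,a4paper]{article}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\def\MM{{\cal M}}
\def\BB{{\cal B}}
\def\DD{{\cal D}}
\def\RSD{\textsf{RSD}}
\def\LBF{\textsf{LBF}}
\begin{document}
\title{\bf A characterisation of random serial dictatorship\\ for course allocation in the presence of prerequisites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mechanisms that assign bundles of courses to applicants. Courses may have any number of places, and the admissible bundles form an arbitrary family, so prerequisites, corequisites and timetable restrictions are all allowed. The classical dictatorship theorems for bundles assume one place per course, whilst the characterisations of random serial dictatorship (\RSD) due to Bade and to Basteck assume one course per applicant. We remove both restrictions.

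Suppose that applicants may report any strict ranking of the admissible bundles, the empty bundle included. We prove that \RSD\ is the only mechanism that is ex post Pareto optimal, treats equals equally and is probabilistically Maskin monotone. Hence every deterministic group strategy-proof and Pareto optimal mechanism becomes exactly \RSD\ once the applicants' roles are drawn uniformly at random. Both results hold under arbitrary linear packing constraints. Even without equal treatment, every matching output by a monotone and Pareto optimal mechanism is an outcome of serial dictatorship, although the mechanism need not have a dictator.

We then derive preferences from individual courses, with applicants reporting their own capacities and prerequisites. The results on deterministic mechanisms carry over to additive preferences with utilities of either sign. They also carry over to lexicographic preferences, if applicants may report corequisites and may drop assigned courses. The equivalence with \RSD\ fails for lexicographic preferences with prerequisites alone, when courses cannot be dropped. For this case we give a polynomial-time, group strategy-proof and Pareto optimal mechanism that is not a serial dictatorship, answering a question of Cechl\'arov\'a, Klaus and Manlove.
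\end{abstract}

\section{Introduction}\label{s_intro}
A university that allocates places on courses would like the result to be Pareto optimal, and would like students to have no reason to misreport their preferences. \emph{Serial dictatorship} achieves both aims: the applicants are put in some order, and each in turn takes her favourite bundle among those still available. Its outcomes can be very unequal, since early applicants may fill all the popular courses. Drawing the order uniformly at random gives \emph{random serial dictatorship} (\RSD), which treats applicants equally beforehand but leaves each outcome as unequal as it was.

Much of the literature on course allocation starts from the view that these two aims leave essentially no other choice. Budish and Cantillon \cite{BC12} use \RSD\ as the strategy-proof benchmark for the draft at Harvard Business School, and Budish \cite{Bud11} relaxes both aims in order to obtain fairer outcomes. The theorems behind this view, however, do not cover the situation in which students take several courses and courses admit several students.

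\subsubsection*{Dictatorship theorems}
One line of work allows bundles but gives every course a single place. P\'apai \cite{Pap01} proved that a strategy-proof, non-bossy and Pareto optimal mechanism is then a \emph{sequential dictatorship}: the first applicant is fixed, and the identity of each later one depends only on earlier choices. Results of this kind for other preferences, quotas and axioms are due to Klaus and Miyagawa \cite{KM01}, Ehlers and Klaus \cite{EK03}, Hatfield \cite{Hat09}, Hosseini and Larson \cite{HL15}, and Root and Ahn \cite{RA20}. Root and Ahn also study general constraints. They describe the two-agent mechanisms explicitly, and reduce group strategy-proofness to a condition on pairs of agents.

A second line of work gives every applicant at most one course. Knuth \cite{Knu96} and Abdulkadiro\u glu and S\"onmez \cite{AS98} showed that top trading cycles from random endowments coincides with \RSD. After several extensions \cite{PS11,Car14}, Bade \cite{Bad20} proved that every strategy-proof, non-bossy and Pareto optimal house allocation mechanism yields \RSD\ when roles are drawn at random. The work closest to ours is that of Basteck \cite{Bas25}. He allows several places per course, and characterises \RSD\ by ex post Pareto optimality, equal treatment of equals and a probabilistic form of Maskin monotonicity. Strategy-proofness cannot replace the last axiom \cite{Erd14,BH26}.

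Cechl\'arov\'a, Klaus and Manlove \cite{CKM} introduced the Course Allocation problem with Prerequisites ({\sc capr}), under additive and under lexicographic preferences. For the lexicographic case they found a sequential mechanism that lets the applicants' turns interleave and always outputs a Pareto optimal matching, but that can be manipulated. They left two questions open. Does {\sc capr} admit a characterisation of serial dictatorship like those above? And does it admit any other strategy-proof and Pareto optimal mechanism?

\subsubsection*{Our contribution}
We first let applicants report arbitrary strict rankings of a given family of bundles, with the empty bundle in any position. P\'apai's conclusion is false as soon as courses have two places (Example \ref{ex_couple}). What remains true is a statement about outcomes. At every profile, a monotone and Pareto optimal mechanism can output only matchings that serial dictatorship outputs for some order (Theorem \ref{t_serial}). This holds for all constraints under which an applicant may withdraw, including applicant-specific ones. The proof is a parity argument.

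Our main result is that \RSD\ is the only monotone and Pareto optimal mechanism that treats equals equally (Theorem \ref{t_main}). It holds for every family of bundles and all course capacities, and more generally under linear packing constraints. Bade's equivalence therefore extends to course allocation (Corollary \ref{c_roles}). Like Basteck, we compare the mechanism with \RSD\ and eliminate options one at a time. His argument uses two facts that are false for bundles: every Pareto optimal matching comes from a serial dictatorship, and an option can be made unavailable only by applicants who hold that option. Theorem \ref{t_serial} replaces the first fact and an algebraic argument replaces the second.

Finally we return to the preferences of \cite{CKM}, and let applicants report their own capacities and prerequisites. Our conclusions on deterministic mechanisms remain valid for additive preferences with utilities of either sign. They remain valid for lexicographic preferences if applicants can also report corequisites and can drop courses (Theorem \ref{t_domains}). This answers the first question of \cite{CKM} for these two domains. For lexicographic {\sc capr} without dropping, the answer to the second question is yes: it is group strategy-proof to serve, at each step, the applicant whose favourite available bundle is largest (Theorem \ref{t_lbf}).

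Section \ref{s_def} sets out the model. Section \ref{s_serial} identifies the matchings that can be output, and Section \ref{s_rsd} proves the characterisation of \RSD. Additive and lexicographic preferences are the subject of Section \ref{s_domains}, and Section \ref{s_open} lists some open problems.

\section{Definitions and notation}\label{s_def}
\subsection{Course allocation with ranked bundles}
Let $A=\{1,\dots,n\}$ be a set of \emph{applicants} and $C$ a finite set of \emph{courses}. Let $\BB\subseteq 2^C$ be a family of \emph{bundles} with $\emptyset\in\BB$. For instance, $\BB$ may consist of the sets of at most $k$ courses that respect given prerequisites and corequisites. An \emph{assignment} is a map $M:A\to\BB$. For $S\subseteq A$, the assignment $M[S]$ agrees with $M$ on $S$ and gives $\emptyset$ to everyone else.

\begin{defn}
An \emph{instance} consists of $A$, $\BB$ and a non-empty set $\MM$ of assignments, called \emph{matchings}, such that $M[S]\in\MM$ whenever $M\in\MM$ and $S\subseteq A$. The instance is \emph{linear} if $\MM$ is defined by finitely many inequalities
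\[
\sum_{i\in A}w_\gamma(M(i))\le q_\gamma\qquad(\gamma\in\Gamma),
\]
where $q_\gamma\ge0$, $w_\gamma:\BB\to\mathbb R_{\ge0}$ and $w_\gamma(\emptyset)=0$.
\end{defn}

Course capacities give a linear instance: take $\Gamma=C$, and let $w_c(x)$ be 1 if $c\in x$ and 0 otherwise. Departmental quotas and teaching budgets can be expressed in the same way.

A \emph{profile} $P=(P_1,\dots,P_n)$ gives each applicant a strict linear order on $\BB$. For an order $p$ and a bundle $x$, let $U(p,x)$ be the set of bundles ranked above $x$ in $p$. An applicant is \emph{active} if her first choice is not $\emptyset$. A matching $M'\neq M$ \emph{dominates} $M$ if every applicant weakly prefers $M'$ to $M$. A matching that is not dominated is a \emph{Pareto optimal matching} (POM). Since applicants may withdraw, a POM gives nobody a bundle that she ranks below $\emptyset$.

\subsection{Mechanisms}
A \emph{mechanism} $F$ maps every profile in a domain $\DD_1\times\dots\times\DD_n$ to a lottery over matchings. Unless stated otherwise, preferences are \emph{unrestricted}: each $\DD_i$ contains all strict linear orders on $\BB$. We write $F(P,M)$ for the probability of $M$ at $P$, taken to be 0 if $M\notin\MM$. We write $M^{ij}$ for $M$ with the bundles of $i$ and $j$ exchanged.

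\begin{defn}
A mechanism $F$ is
\begin{itemize}\itemsep0pt
\item[$(i)$] \emph{Pareto optimal} if $F(P,M)>0$ implies that $M$ is a POM at $P$;
\item[$(ii)$] \emph{symmetric} if $P_i=P_j$ implies $F(P,M)=F(P,M^{ij})$;
\item[$(iii)$] \emph{monotone} if $F(P',M)\ge F(P,M)$ whenever $U(P'_i,M(i))\subseteq U(P_i,M(i))$ for all $i\in A$.
\end{itemize}
\end{defn}

These are Basteck's axioms \cite{Bas25} of ex post efficiency, equal treatment of equals and probabilistic monotonicity. The third says that a matching does not become less likely when it rises in everybody's ranking.

A deterministic mechanism $f$ is \emph{strategy-proof} if no applicant can obtain a better bundle by misreporting. It is \emph{non-bossy} if no applicant can change the matching without changing her own bundle. It is \emph{group strategy-proof} if no set of applicants can misreport so that all of them are weakly better off and one is strictly better off. The following is well known.

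\begin{lem}\label{l_mono}
On any domain, a group strategy-proof deterministic mechanism is strategy-proof and non-bossy, and a strategy-proof and non-bossy deterministic mechanism is monotone.
\end{lem}
\begin{proof}
Suppose that $i$ can change the bundle of $j$ while keeping her own. Then $j$ strictly prefers one of the two matchings, and $\{i,j\}$ can manipulate at the profile that gives the other.

For the second statement, let $f(P)=M$ and replace $P_i$ by an order $p$ with $U(p,M(i))\subseteq U(P_i,M(i))$. If $i$ now receives $x\ne M(i)$, then $x\in U(p,M(i))$ by strategy-proofness, so she can manipulate at $P$. Hence she keeps $M(i)$, and by non-bossiness the matching is still $M$. Apply this to one applicant at a time.
\end{proof}

For unrestricted preferences the converse implications hold as well \cite{RA20}. Clearly a lottery over monotone mechanisms is monotone.

\subsection{Serial dictatorship}
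Let $M\in\MM$, $S\subseteq A$ and $i\notin S$. A bundle $x$ is \emph{blocked} for $i$ by $M[S]$ if giving $x$ to $i$ in $M[S]$ does not produce a matching. A blocked bundle stays blocked when $S$ grows. \emph{Serial dictatorship} considers the applicants in a given order, and gives each her favourite bundle among those not blocked by her predecessors. It therefore outputs a matching $M$ if and only if
\begin{equation}\label{e_serial}
\text{for every $i$, all bundles in $U(P_i,M(i))$ are blocked by the predecessors of $i$.}
\end{equation}
We call a matching $M$ \emph{serial} at $P$ if (\ref{e_serial}) holds for some order.

A serial matching is a POM, because in a dominating matching the first applicant whose bundle changes would hold a blocked bundle. Condition (\ref{e_serial}) also shows that serial dictatorship is monotone. Hence \RSD\ is Pareto optimal and monotone, and in a linear instance it is symmetric.

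\section{Outcomes of monotone mechanisms}\label{s_serial}
In a sequential dictatorship some applicant always receives her first choice. We begin by showing that this can fail when courses have more than one place.

\begin{example}\label{ex_couple}
Let $n\ge4$, let every course have two places, and let $\BB$ contain a bundle $x\neq\emptyset$. If applicants 1 and 2 are both active, run serial dictatorship in the order $1,2,\dots,n$. Otherwise use the order $3,\dots,n,1,2$.

This mechanism is Pareto optimal. If 1 and 2 are both active then both receive their first choices, and if one of them is inactive then she receives her first choice $\emptyset$. In either case, raising the chosen matching in the rankings does not change the order used. So the mechanism is monotone, and hence group strategy-proof.

If everyone ranks $x$ first, then only 1 and 2 receive it. If one of these two then becomes inactive, the other loses $x$. Thus nobody is guaranteed her first choice. \qed
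\end{example}

Every outcome of this mechanism is nevertheless serial. Many POMs are not serial: an example is a POM in which two applicants who both want everything share out the courses. We now show that such matchings can never be output.

\begin{thm}\label{t_serial}
Let $F$ be a monotone and Pareto optimal mechanism for any instance with unrestricted preferences. If $F(P,M)>0$ then $M$ is serial at $P$.
\end{thm}
\begin{proof}
Take a counterexample $(P,M)$ with as few active applicants as possible. Start from $L=\emptyset$, and repeatedly add to $L$ an applicant $i\notin L$ for whom all of $U(P_i,M(i))$ is blocked by $M[L]$. Since $M$ is not serial, this process stops with $L\ne A$. For each $i\notin L$ choose a bundle $t_i\in U(P_i,M(i))$ that is not blocked by $M[L]$. Note that $t_i\ne\emptyset$, as $M$ is a POM.

Let $K=\{i\notin L:M(i)\ne\emptyset\}$. If $|K|\le1$, choose $i\notin L$ with $K\subseteq\{i\}$. Giving $t_i$ to $i$ in $M[L]$ then yields a matching that dominates $M$. Hence $|K|\ge2$.

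For each $S\subseteq K$ define a profile $P^S$ whose rankings begin as follows and continue in a fixed order:
\[
\begin{array}{ll}
t_i,\ M(i),\ \emptyset & (i\in K\setminus S),\\
t_i,\ \emptyset & (i\in S),\\
M(i),\ \emptyset & (i\notin K,\ M(i)\ne\emptyset),\\
\emptyset & (M(i)=\emptyset).
\end{array}
\]
Every applicant who is active at $P^S$ is active at $P$. Let $g(S)$ be the probability, at $P^S$, that no $i\in K$ receives $t_i$. By monotonicity,
\[
g(\emptyset)\ge F(P^\emptyset,M)\ge F(P,M)>0.
\]

We claim that $g(S)=0$ for $S\ne\emptyset$. Suppose that $F(P^S,M')>0$, where $M'(i)\ne t_i$ for all $i\in K$, and take $j\in S$. As $M'$ is a POM, $M'(j)=\emptyset$, and $M'(i)\in\{M(i),\emptyset\}$ for all $i\notin K$. Move $\emptyset$ to the top of the ranking of $j$. By monotonicity $M'$ still has positive probability. The new profile has fewer active applicants than $P$, so $M'$ is serial there. In a corresponding order, let $i$ be the first member of $K\setminus\{j\}$. Her predecessors hold $M[L']$ for some $L'\subseteq L$. So her first choice $t_i$ is not blocked, and $M'(i)=t_i$. This contradiction proves the claim.

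Now let $M'$ be any matching with $M'(i)=t_i$ for some $i\in K$. Applicant $i$ ranks $t_i$ first whether or not she belongs to $S$. Monotonicity in both directions gives $F(P^S,M')=F(P^{S\cup\{i\}},M')$ for all $S\subseteq K\setminus\{i\}$. Thus $\sum_S(-1)^{|S|}F(P^S,M')=0$. Summing over all such $M'$, we obtain
\[
0=\sum_{S\subseteq K}(-1)^{|S|}\bigl(1-g(S)\bigr)=-g(\emptyset),
\]
a contradiction.
\end{proof}

So the matchings that some group strategy-proof and Pareto optimal mechanism outputs at $P$ are exactly the serial ones. They are easy to recognise. The process at the start of the proof ends with $L=A$ if and only if $M$ is serial, and it needs $O(n^2)$ computations of a favourite unblocked bundle. At a lexicographic {\sc capr} profile this takes polynomial time, whereas recognising a POM is co-NP-complete \cite{CKM}.

\section{Random serial dictatorship}\label{s_rsd}
Theorem \ref{t_serial} restricts the support of a mechanism, and it remains to determine the probabilities. We shall show that the difference between the mechanism and \RSD\ vanishes.

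\subsection{Three auxiliary lemmas}
Call a real function $D(P,M)$ of a profile and an assignment \emph{local} if, for each $M$, it depends on $P$ only through the sets $U(P_i,M(i))$. Every monotone mechanism is local.

For an order $p$, a set $J\subseteq\BB$ and a bundle $x\notin J$, let $\chi(p;J,x)=1$ if $U(p,x)\subseteq J$, and let $\chi(p;J,x)=0$ otherwise. So $\chi(p;J,x)$ indicates that $x$ is the best bundle outside $J$. Our first two lemmas are versions of facts from random utility theory: the inversion formula of Block and Marschak \cite{BM60}, and the fact that signed mixtures of orders can produce arbitrary choices \cite{DY23}.

\begin{lem}\label{l_expand}
Every local function $D$ has a unique expansion
\[
D(P,M)=\sum_J\lambda(J,M)\prod_{i\in A}\chi(P_i;J_i,M(i)),
\]
where $J=(J_i)_{i\in A}$ ranges over all tuples with $J_i\subseteq\BB\setminus\{M(i)\}$. If $\lambda(J,M)\ne0$, then $D(P,M)\ne0$ for some $P$ with $U(P_i,M(i))\supseteq J_i$ for all $i$.
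\end{lem}
\begin{proof}
Fix $M$. Every tuple $U$ with $U_i\subseteq\BB\setminus\{M(i)\}$ equals $(U(P_i,M(i)))_{i\in A}$ for some $P$. Put $\varphi(U)=D(P,M)$. The expansion says that $\varphi(U)=\sum_{J\supseteq U}\lambda(J,M)$, with inclusion taken in each coordinate. By M\"obius inversion its unique solution is $\lambda(J,M)=\sum_{U\supseteq J}(-1)^{\sum_i|U_i\setminus J_i|}\varphi(U)$.
\end{proof}

\begin{lem}\label{l_isolate}
Let $J\subseteq\BB$, and let $x,z\notin J$ be distinct bundles. There is a real function $\nu$ on orders such that
\[
\sum_p\nu(p)\chi(p;J',y)=
\begin{cases}
1&\text{if }(J',y)=(J,x),\\
-1&\text{if }(J',y)=(J,z),\\
0&\text{otherwise.}
\end{cases}
\]
\end{lem}
\begin{proof}
For $J\subseteq H\subseteq\BB\setminus\{x,z\}$, let $p_H$ be an order that begins with the members of $H$, followed by $x$ and then $z$. Let $p'_H$ be $p_H$ with $x$ and $z$ exchanged. Put $\nu(p_H)=-\nu(p'_H)=(-1)^{|H\setminus J|}$, and let $\nu$ be zero elsewhere.

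The best bundles outside $J'$ under $p_H$ and $p'_H$ differ exactly when $H\subseteq J'$ and $x,z\notin J'$. They are then $x$ and $z$ respectively. The result follows because $\sum_{J\subseteq H\subseteq J'}(-1)^{|H\setminus J|}$ is 1 if $J'=J$ and is 0 otherwise.
\end{proof}

The third lemma is the point at which symmetry enters.

\begin{lem}\label{l_sym}
Let $R$ be a finite set, $T$ a non-empty set and $0\le m\le|R|$. For each $m$-element set $W\subseteq R$ let $g_W:T^R\to\mathbb R$ be a function. Suppose that
\begin{itemize}\itemsep0pt
\item[$(i)$] $g_W(P)$ does not depend on $P_i$ for $i\in W$;
\item[$(ii)$] $g_W(P)=g_{(W\setminus\{i\})\cup\{j\}}(P)$ whenever $i\in W$, $j\notin W$ and $P_i=P_j$;
\item[$(iii)$] $\sum_Wg_W(P)=0$ for all $P$.
\end{itemize}
Then every $g_W$ is identically zero.
\end{lem}
\begin{proof}
Fix $p\in T$. We show that $g_W(P)=0$ by induction on the size of $Z=\{j\notin W:P_j\ne p\}$. By $(i)$ we may assume that $P_i=p$ for all $i\in W$. If $W'$ meets $Z$, then $g_{W'}(P)=0$ by induction. If $W'$ is disjoint from $Z$, then $g_{W'}(P)=g_W(P)$ by $(ii)$. So $(iii)$ says that a positive multiple of $g_W(P)$ is zero.
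\end{proof}

\subsection{The characterisation}
\begin{lem}\label{l_zero}
In a linear instance with unrestricted preferences, let $D$ be a real function such that
\begin{itemize}\itemsep0pt
\item[\rm(a)] $D$ is local;
\item[\rm(b)] $D(P,M)=0$ unless $M$ is a matching that is serial at $P$;
\item[\rm(c)] $\sum_MD(P,M)=0$ for every $P$;
\item[\rm(d)] $D(P,M)=D(P,M^{ij})$ whenever $P_i=P_j$.
\end{itemize}
Then $D$ is identically zero.
\end{lem}
\begin{proof}
We use induction on $|\BB|$, for all sets of applicants (possibly empty) and all linear constraints at once. Expand $D$ as in Lemma \ref{l_expand}, and call $(J,M)$ a \emph{term} if $\lambda(J,M)\ne0$. By (b) and Lemma \ref{l_expand}, every term has the following property.
\begin{itemize}
\item[$(*)$] $M$ is a matching, and the applicants can be ordered so that, for each $i$, all bundles in $J_i$ are blocked by the predecessors of $i$.
\end{itemize}
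Suppose that a term exists. Put $S(J)=\{i:J_i=\emptyset\}$, and let $s$ be the least value of $|S(J)|$ over all terms.

If $s=|A|$, take a term $(J,M)$ and a profile at which each $i$ ranks $M(i)$ first. The sum in (c) is then $\lambda(J,M)\ne0$, a contradiction. This covers the cases $|\BB|=1$ and $A=\emptyset$. From now on $s<|A|$. We shall select one term and exhibit its coefficient in an instance with one bundle fewer.

\medskip\noindent\emph{Step 1: selecting a term.}
Take a term $(J,M)$ with $|S(J)|=s$. In the order given by $(*)$, the first applicant outside $S(J)$ has a bundle that is blocked by her predecessors, and hence by $M[S(J)]$. Fix a constraint $\gamma$ that causes this. Write $w=w_\gamma$, and fix a bundle $z$ that maximises $w$ over $\BB$. Then
\begin{equation}\label{e_crit}
|S(J)|=s\qquad\text{and}\qquad\sum_{i\in S(J)}w(M(i))+w(z)>q_\gamma .
\end{equation}
As $M$ is a matching, $w(z)>0$, and so $z\ne\emptyset$.

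Keeping $\gamma$ and $z$ fixed, now let $(J,M)$ be a term that satisfies (\ref{e_crit}) and, subject to this, assigns $z$ to as many applicants as possible. Put
\[
S=S(J),\quad W=M^{-1}(z),\quad m=|W|,\quad V=\{i\notin W:z\notin J_i\},\quad R=A\setminus V.
\]
By (\ref{e_crit}), nobody outside $S$ holds $z$. Hence $W\subseteq S$ and $S\cap V=S\setminus W$. Also $z\in J_i$ for every $i\in R\setminus W$.

\medskip\noindent\emph{Step 2: removing the applicants in $V$.}
For $i\in V$ let $\nu_i$ be given by Lemma \ref{l_isolate}, applied to $J_i$, $M(i)$ and $z$. Let $T$ be the set of orders that rank $z$ first. For $P_R\in T^R$ and $N:R\to\BB$, define
\[
D_1(P_R,N)=\sum_{P_V}\ \prod_{i\in V}\nu_i(P_i)\sum_{M':\,M'|_R=N}D\bigl((P_V,P_R),M'\bigr).
\]
Then $D_1$ inherits (c) and (d) for the applicants in $R$. Substituting the expansion of $D$ gives
\begin{equation}\label{e_D1}
D_1(P_R,N)=\sum_{(J',M')}(-1)^{|E|}\,\lambda(J',M')\prod_{i\in R}\chi(P_i;J'_i,N(i)).
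\end{equation}
The sum is over the terms with $M'|_R=N$ such that $J'_i=J_i$ and $M'(i)\in\{M(i),z\}$ for all $i\in V$. Here $E=\{i\in V:M'(i)=z\}$.

Let $W'=N^{-1}(z)$. We claim that every non-zero summand of (\ref{e_D1}) satisfies
\begin{equation}\label{e_claim}
|W'|=m,\qquad W'\subseteq S(J'),\qquad E=\emptyset .
\end{equation}
An applicant $i\in R\setminus W'$ ranks $z$ above $N(i)$, so $z\in J'_i$. Hence $S(J')\subseteq(S\setminus W)\cup W'$, and the minimality of $s$ gives $|W'|\ge m$. On the other hand $w(M'(i))\ge w(M(i))$ for $i\in V$, because $z$ maximises $w$. Since $M'$ is a matching, (\ref{e_crit}) gives
\[
\sum_{i\in S\setminus W}w(M(i))+\bigl(|W'|+|E\setminus S|\bigr)w(z)\ \le\ q_\gamma\ <\ \sum_{i\in S\setminus W}w(M(i))+(m+1)w(z).
\]
Therefore $|W'|=m$ and $E\subseteq S$. The minimality of $s$ now forces $S(J')=(S\setminus W)\cup W'$. It follows that $(J',M')$ satisfies (\ref{e_crit}). This term assigns $z$ to $m+|E|$ applicants, so $E=\emptyset$ by the choice of $(J,M)$. This proves (\ref{e_claim}).

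\medskip\noindent\emph{Step 3: fixing the holders of $z$.}
For each $m$-element set $W'\subseteq R$ put
\[
g_{W'}(P_R)=\sum_{N:\,N^{-1}(z)=W'}D_1(P_R,N).
\]
We check the hypotheses of Lemma \ref{l_sym}. Condition $(i)$ holds because $\chi(p;J'_i,z)=1$ for all $p\in T$. Condition $(ii)$ follows from (d). Condition $(iii)$ follows from (c), since by (\ref{e_claim}) we have $D_1(P_R,N)=0$ unless exactly $m$ applicants hold $z$ in $N$. Hence $g_W$ is identically zero.

\medskip\noindent\emph{Step 4: removing $z$.}
Consider the linear instance with applicants $A'=R\setminus W$, bundles $\BB\setminus\{z\}$, the same weights, and bounds
\[
q_\delta-\sum_{i\in V\cup W}w_\delta(M(i))\ \ge\ 0\qquad(\delta\in\Gamma).
\]
Let $P'$ be a profile and $N'$ an assignment of this instance. Extend $P'$ to $P_R$ by putting $z$ at the top of each ranking and giving the members of $W$ a fixed order from $T$. Extend $N'$ to $N$ by giving $z$ to the members of $W$. Define $D'(P',N')=D_1(P_R,N)$. By (\ref{e_D1}) and (\ref{e_claim}),
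\begin{equation}\label{e_Dprime}
D'(P',N')=\sum_H\lambda'(H,N')\prod_{i\in A'}\chi(P'_i;H_i,N'(i)).
\end{equation}
Here $\lambda'(H,N')$ is the value of $\lambda$ at the pair that agrees with $(J,M)$ on $V\cup W$ and equals $(H_i\cup\{z\},N'(i))$ at each $i\in A'$.

The function $D'$ satisfies (a) by (\ref{e_Dprime}), satisfies (c) by Step 3, and inherits (d). To check (b), suppose that $D'(P',N')\ne0$. Then $\lambda'(H,N')\ne0$ for some $H$ with $U(P'_i,N'(i))\subseteq H_i$ for all $i\in A'$. Apply $(*)$ to the corresponding term, and move $V\cup W$ to the front of the order. This only adds predecessors for the members of $A'$. So $N'$ is a matching of the smaller instance and is serial at $P'$.

By induction $D'$ is identically zero. The uniqueness in Lemma \ref{l_expand} shows that every coefficient in (\ref{e_Dprime}) vanishes. But the coefficient with $N'=M|_{A'}$ and $H_i=J_i\setminus\{z\}$ is $\lambda(J,M)\ne0$, a contradiction.
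\end{proof}

\begin{thm}\label{t_main}
In a linear instance with unrestricted preferences, a mechanism is Pareto optimal, symmetric and monotone if and only if it is \RSD.
\end{thm}
\begin{proof}
We saw in Section \ref{s_def} that \RSD\ has the three properties. Let $F$ have them too, and put $D=F-\RSD$. Monotonicity gives (a), Theorem \ref{t_serial} gives (b), and symmetry gives (d). Both lotteries have total probability 1, which gives (c). So $D=0$ by Lemma \ref{l_zero}.
\end{proof}

Let $f$ be a deterministic mechanism and $\pi$ a permutation of $A$. Define $f^\pi(P)$ to be the matching that gives $\pi(i)$ the bundle that $f$ gives $i$ at $(P_{\pi(1)},\dots,P_{\pi(n)})$. Choosing $\pi$ uniformly at random yields \emph{$f$ with random roles}. This mechanism is symmetric, and it is monotone and Pareto optimal whenever $f$ is. Lemma \ref{l_mono} and Theorem \ref{t_main} thus give the following.

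\begin{cor}\label{c_roles}
In a linear instance with unrestricted preferences, let $f$ be a deterministic, strategy-proof, non-bossy and Pareto optimal mechanism. Then $f$ with random roles is \RSD.
\end{cor}

Suppose, for example, that the profile is drawn from a distribution that is invariant under renaming applicants. Then the multiset of pairs $(P_i,M(i))$ has the same distribution under every such $f$ as under serial dictatorship. No choice of $f$ can improve the distribution of the size of the matching, the number of unassigned applicants or the number of envious pairs.

\subsection{The role of the hypotheses}
The next two examples show that Theorem \ref{t_main} can fail without linearity, and that both theorems can fail if applicants must rank $\emptyset$ last.

\begin{example}\label{ex_nonlinear}
Let $n=2$ and $\BB=\{\emptyset,x,y\}$. Let the matchings be the assignments that do not use both $x$ and $y$, as when a lecturer can teach only one of two courses. Offer $x$ if somebody ranks it first, and offer $y$ otherwise. Each applicant takes the offer if she prefers it to $\emptyset$. This deterministic mechanism is Pareto optimal, symmetric and monotone. It differs from \RSD\ when the first choices are $x$ and $y$. \qed
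\end{example}

\begin{example}
Take two applicants and two courses with one place each. Let $\BB=2^C$, and allow only orders that rank $\emptyset$ last. An applicant chosen by a fair coin receives the single course that she prefers, and the other applicant receives the other course. This mechanism is Pareto optimal, symmetric and monotone. Its outcomes are not serial when both applicants rank $C$ first. \qed
\end{example}

With one course per applicant, Basteck \cite{Bas25} shows that monotonicity can be weakened to locality, which he calls pairwise responsiveness. For bundles it cannot.

\begin{example}
Take four applicants, two courses $c,d$ with one place each, and $\BB=2^C$. An applicant \emph{accepts} a course if she prefers it, on its own, to $\emptyset$. Consider the profiles at which 1 is active, 2 accepts $c$, 3 accepts $d$, and 4 accepts at least one course. Let $M^-$ give 1 her first choice, and let $M^+$ give 4 the single course that she prefers. In both matchings, $c$ goes to 2 if it is left over, and $d$ goes to 3 if it is left over. Then $M^-$ is serial and $M^+$ is a POM.

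Put $D(P,M^+)=1$ and $D(P,M^-)=-1$ at these profiles, and let $D$ be zero in all other cases. For a fixed $M$, each condition on applicant $i$ can be read from $U(P_i,M(i))$, so $D$ is local. Let $\bar D$ be its average over all assignments of roles. Every serial matching has probability at least $1/24$ under \RSD. Hence $\RSD+\bar D/24$ is a Pareto optimal, symmetric and local mechanism. When everyone has the ranking $\{c,d\},\{c\},\{d\},\emptyset$, it outputs a non-serial matching with positive probability. \qed
\end{example}

\section{Additive and lexicographic preferences}\label{s_domains}
In this section the only constraints are course capacities, and $\BB$ consists of all sets of at most $k$ courses, for some $k\ge1$. Following \cite{CKM}, an applicant has a set of acceptable courses, a capacity (at most $k$), and prerequisites given by a strict partial order. A bundle is \emph{feasible} for her if its courses are acceptable, it respects her capacity, and it contains the prerequisites of each of its courses. If she also has corequisites, given by a partition of the courses, then a feasible bundle must be a union of classes.

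Under \emph{additive} preferences she compares feasible bundles by the total utility of their courses. Under \emph{lexicographic} preferences she has a list of her acceptable courses, and of two feasible bundles she prefers the one containing the first course on which they differ. In both cases the infeasible bundles are ranked last, in a fixed order. The POMs are then the same as in \cite{CKM}.

We let each applicant report all of these data, and consider three sets of orders:
\begin{itemize}\itemsep0pt
\item $\DD_{\rm add}$: additive preferences with prerequisites, where utilities may have either sign and distinct feasible bundles have distinct utilities;
\item $\DD_{\rm lex}$: lexicographic preferences with prerequisites;
\item $\DD_{\rm co}$: lexicographic preferences with prerequisites and applicant-specific corequisites.
\end{itemize}
A negative utility describes a course that is taken only because it is a prerequisite. A strategy-proof and non-bossy mechanism cannot distinguish two reports that induce the same order, so we identify reports with orders.

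\subsection{Extending a mechanism to unrestricted preferences}
Call a set $\DD$ of orders \emph{rich} if it contains an order with $\emptyset$ first and, whenever $x\not\subseteq y$, an order with $x$ first and $y$ second. In particular every bundle can be ranked first.

Call a deterministic mechanism \emph{drop-proof} if no report, true or false, gives an applicant a bundle with a subset that she prefers to her truthful outcome. This is strategy-proofness for applicants who may drop courses after the allocation. The following proof uses option sets \cite{BP90}, and richness is a variant of the requirement of a free pair at the top \cite{ACS03}.

\begin{lem}\label{l_extend}
Let $\DD$ be rich. Every drop-proof, non-bossy and Pareto optimal deterministic mechanism on $\DD^n$ extends to a mechanism with the same properties for unrestricted preferences.
\end{lem}
\begin{proof}
We enlarge the domain of one applicant $i$ at a time. For reports $Q$ of the other applicants, let $O(Q)$ be the set of bundles that $i$ can obtain with a report in $\DD$. This set is closed under subsets: if $x\subseteq y\in O(Q)$, then by drop-proofness an order with $x$ first obtains $x$. By non-bossiness, each member of $O(Q)$ determines the whole matching. For an arbitrary order $p$, let $f(p,Q)$ be the matching determined by the best member of $O(Q)$ under $p$. This extends $f$, and it is drop-proof and non-bossy for $i$.

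For $j\ne i$, each of these two properties compares two profiles $(p,Q)$ and $(p,Q')$ that differ at most in the report of $j$. Let $i$ receive $x$ at the first and $y$ at the second. We may name the profiles so that $p$ ranks $x$ weakly above $y$. If $x=y$, choose $p^*\in\DD$ with $x$ first. Otherwise $x\notin O(Q')$, so $x\not\subseteq y$, and we choose $p^*\in\DD$ with $x$ first and $y$ second. In both cases $f(p^*,Q)=f(p,Q)$ and $f(p^*,Q')=f(p,Q')$. So both properties are inherited for $j$.

The extension is therefore monotone, by Lemma \ref{l_mono}. Suppose that $M'$ dominates $M=f(P)$. If $M'(j)\ne M(j)$, then $M'(j)\not\subseteq M(j)$ by drop-proofness, and we choose $P^*_j\in\DD$ with $M'(j)$ first and $M(j)$ second. For every other $j$ choose $P^*_j\in\DD$ with $M(j)$ first. By monotonicity $f(P^*)=M$. But $M'$ dominates $M$ at $P^*\in\DD^n$, a contradiction.
\end{proof}

\begin{thm}\label{t_domains}
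Let $f$ be a deterministic, non-bossy and Pareto optimal mechanism that is either $(i)$ strategy-proof on $\DD_{\rm add}^n$, or $(ii)$ drop-proof on $\DD_{\rm co}^n$. Then every matching output by $f$ is serial, and $f$ with random roles is \RSD.
\end{thm}
\begin{proof}
By Lemma \ref{l_mono}, Theorem \ref{t_serial} and Corollary \ref{c_roles}, it suffices to verify the hypotheses of Lemma \ref{l_extend}. In both domains, an applicant with no acceptable course ranks $\emptyset$ first. To rank $x$ first and $y$ second, we use the acceptable set $x\cup y$ and the capacity $\max\{|x|,|y|\}$. If neither bundle contains the other, this capacity makes $x\cup y$ infeasible.

$(i)$ We construct such an order for all $x\ne\emptyset$ and $y\ne x$. In a chain of prerequisites each course requires all the earlier ones, and utilities can be chosen to give the non-empty initial segments arbitrary totals.

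If one of $x,y$ contains the other, use a chain of which both are initial segments. Give $x$ total 3, give $y$ total 2 unless it is empty, and give every other non-empty initial segment total $-4$.

Otherwise arrange each of $x\cap y$, $x\setminus y$ and $y\setminus x$ as a chain. Let the courses of $x\cap y$ have utility 0 and be prerequisites of all the others. Give the chains $x\setminus y$ and $y\setminus x$ totals 3 and 2, and give their proper non-empty initial segments total $-4$. Every feasible bundle other than $x$ and $y$ then has utility at most 0. In both cases a small perturbation removes ties, so $\DD_{\rm add}$ is rich.

It remains to show that $f$ is drop-proof. Suppose that some report gives an applicant $y$, and let $x\subsetneq y$. If $x=\emptyset$, then by Pareto optimality she obtains $x$ by ranking it first. Otherwise, by strategy-proofness, an order with $x$ first and $y$ second obtains $x$ or $y$, and Pareto optimality excludes $y$. So she can obtain $x$ itself, and by strategy-proofness she does not prefer $x$ to her truthful outcome.

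$(ii)$ Let $x\not\subseteq y$. Take the non-empty sets among $x\setminus y$, $y\setminus x$ and $x\cap y$ as corequisite classes, and list them in this order. Let the courses of $x\cap y$ be prerequisites of all the others. The feasible bundles are $x$, $y$, $x\cap y$ and $\emptyset$, in this order of preference (some of the last three may coincide). So $\DD_{\rm co}$ is rich.
\end{proof}

\subsection{Lexicographic preferences without dropping}
We now consider strategy-proofness on $\DD_{\rm lex}$. An applicant is bound by her assignment, so a bundle that is infeasible for her is worse than no courses. Call a bundle \emph{available} if each of its courses has a free place. Prerequisites, unlike corequisites, have the following property.

\begin{lem}\label{l_size}
For preferences in $\DD_{\rm lex}$, an applicant's favourite available bundle has maximum size among her feasible available bundles.
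\end{lem}
\begin{proof}
Let $x$ be her favourite, and suppose that $y$ is feasible and available with $|y|>|x|$. Choose $c\in y\setminus x$ that has no prerequisite in $y\setminus x$. All prerequisites of $c$ lie in $y$, and hence in $x$. So $x\cup\{c\}$ is feasible and available, and she prefers it to $x$, a contradiction.
\end{proof}

An applicant therefore cannot ask for a larger bundle than her favourite without asking for one that is infeasible for her. The mechanism \LBF\ (largest bundle first), shown in Algorithm \ref{alg_lbf}, exploits this. It resembles the greedy auctions of Lehmann, O'Callaghan and Shoham \cite{LOS02}, but it has no payments and recomputes demands in each round.

\begin{algorithm}[t]
\small
\caption{\LBF}\label{alg_lbf}
\begin{algorithmic}[1]
\Require course capacities and a profile in $\DD_{\rm lex}^n$
\Ensure a POM $M$
\State $R:=A$; $M(i):=\emptyset$ for all $i\in A$;
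\While{$R\ne\emptyset$}
  \For{{\bf each} $i\in R$}
    \State $x_i:=$ the favourite available bundle of $i$;\label{line_fav}
  \EndFor
  \State $j:=$ the smallest $i\in R$ for which $|x_i|$ is maximum;
  \State $M(j):=x_j$; $R:=R\setminus\{j\}$;
\EndWhile
\State \Return $M$;
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t_lbf}
On $\DD_{\rm lex}^n$, Algorithm \LBF\ is Pareto optimal and group strategy-proof, and runs in polynomial time. There are instances in which it guarantees no applicant her first choice, and in which \LBF\ with random roles is not \RSD.
\end{thm}
\begin{proof}
The output is serial and hence a POM. Line \ref{line_fav} is executed $O(n^2)$ times. As in \cite{CKM}, it is carried out by scanning the applicant's list and adding each course, together with its prerequisites, whenever the result is feasible and available.

Let $P$ be the true profile and $P'$ a reported one. Suppose that every applicant who misreports is weakly better off at $P'$. We show that the two executions are identical. Assume that they agree before some round. In that round, let the execution at $P$ give $x$ to $i$, and let the execution at $P'$ give $y$ to $j$.

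The bundle $y$ is feasible for $j$ under her true preferences, since she is either truthful or weakly better off. By Lemma \ref{l_size}, her true favourite available bundle has size at least $|y|$. As $i$ was selected at $P$, either $|x|>|y|$, or $|x|=|y|$ and $i\le j$.

Next, $x$ is feasible for $i$ under her reported preferences. This is clear if she is truthful. Otherwise, her final bundle at $P'$ is available in the present round and is at least as good as $x$. So it equals $x$, and \LBF\ assigns only bundles that are feasible for the reports. By Lemma \ref{l_size}, her reported favourite available bundle has size at least $|x|$. As $j$ was selected at $P'$, either $|y|>|x|$, or $|y|=|x|$ and $j\le i$.

Hence $i=j$. If she is truthful then $y=x$, and if she is not then we have just seen that her final bundle is $x$. So the executions agree in this round too.

For the last statement, take two applicants of capacity 2 and two courses $c,d$ with one place each, where $d$ is a prerequisite of $c$. Let one applicant list $c,d$ and the other list only $d$. Whatever their names, \LBF\ gives the second applicant nothing. Under \RSD\ she receives $d$ with probability $1/2$.
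\end{proof}

The last instance varies only the lists. So the theorem also answers the second question of \cite{CKM} when capacities and prerequisites are publicly known. In that setting even the conclusion of Theorem \ref{t_serial} can fail.

\begin{example}
Take three applicants of capacity 2, with no prerequisites, who report only their lists. Course $c$ has two places and course $d$ has one. If the list of applicant 3 is not $(c)$, use serial dictatorship in the order $3,2,1$. If it is $(c)$, let $(M(1),M(2),M(3))$ be given by the following table. Rows are lists of applicant 1 and columns are lists of applicant 2.
\[
\begin{array}{c|cccc}
 & \text{empty} & (c) & (d) & (c,d)\text{ or }(d,c)\\ \hline
\text{empty} & (\emptyset,\emptyset,c) & (\emptyset,c,c) & (\emptyset,d,c) & (\emptyset,cd,c)\\
(c) & (c,\emptyset,c) & (\emptyset,c,c) & (c,d,c) & (c,cd,\emptyset)\\
(d) & (d,\emptyset,c) & (d,c,c) & (d,\emptyset,c) & (d,c,c)\\
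(c,d) & (cd,\emptyset,c) & (d,c,c) & (cd,\emptyset,c) & (c,cd,\emptyset)\\
(d,c) & (cd,\emptyset,c) & (d,c,c) & (cd,\emptyset,c) & (d,c,c)
\end{array}
\]
Every entry is a POM. The columns show that the mechanism is strategy-proof and non-bossy for applicant 1, and the rows show the same for applicant 2. Applicant 3 receives her first choice with any list other than $(c)$, and no such list gives her exactly $\{c\}$. When the list $(c)$ gives her nothing, the matching is the same as with the empty list. So the mechanism is strategy-proof and non-bossy for her too.

The bottom right entry is not serial, since whichever of 1 and 2 came first would take both courses. \qed
\end{example}

\section{Open problems and directions for future research}\label{s_open}
\begin{enumerate}
\item {\bf Publicly known prerequisites.} Theorem \ref{t_domains} needs applicants to report their capacities and prerequisites. Does it hold for additive preferences when only the utilities are private? We also do not know whether it holds for drop-proof mechanisms on $\DD_{\rm lex}^n$.

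\item {\bf Non-linear constraints.} Theorem \ref{t_serial} holds in every instance, whilst Example \ref{ex_nonlinear} shows that Theorem \ref{t_main} does not. It would be interesting to determine exactly which constraints, among those invariant under renaming applicants, make \RSD\ unique.

\item {\bf The deterministic mechanisms.} For linear instances with unrestricted preferences, we have determined which matchings a group strategy-proof and Pareto optimal mechanism can output, and what it becomes under random roles. We have not listed these mechanisms. By Example \ref{ex_couple}, such a list must go beyond sequential dictatorships.
\end{enumerate}

\end{document}
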